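\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pa}{\partial}
\newcommand{\e}{\mathbf e}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}

\title[Euler alignment system with localized control]{Exact controllability of the Euler alignment system with analytic weight and localized control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Euler alignment system with a real analytic communication weight and a force confined to a fixed open set. On the torus, with or without barotropic pressure, we prove that any two smooth states with positive densities of equal mass can be joined by a classical solution, in any time and from any nonempty control set, if and only if the weight is not a function of a single linear form. For compactly supported pressureless flocks in $\R^n$, $n\ge2$, with a nonconstant, radially nonincreasing analytic weight, we obtain exact controllability between smooth states whose densities both have mass in the control set and differ by an orientation preserving diffeomorphism. In these cases a localized force can prevent blow-up and produce exact flocking. Finally, we show that controls of amplitude $O(T^{-4})$ suffice in short time $T$, and that this rate is optimal in the periodic pressureless case.
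\end{abstract}

\maketitle

\section{Introduction}
Alignment is one of the basic mechanisms by which animal groups, crowds and robot swarms organize themselves. Since the work of Cucker and Smale \cite{CS} it has been described at the particle, kinetic and hydrodynamic scales. At each scale one would like to know how much of the collective motion can be dictated by acting on a small part of the group.

For finitely many agents, sparse stabilization and controllability towards flocks are studied in \cite{CFPT,CKRT}, and first order systems with singular interactions are steered through one particle in \cite{MNR}. For the kinetic model, asymptotic flocking is enforced in \cite{PRT} from a small control set that moves in phase space with the solution. A fixed control set is treated in \cite{DMR} for the continuity equation, when the uncontrolled flow already carries the crowd through it. For hydrodynamic alignment models, the results in \cite{ACH,HZ} use a force acting on the entire flock.

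In this work we consider a density $\rho$ and a velocity field $u$ on $\Omega=\T^n$ or $\R^n$, governed by
\begin{equation}\label{main}
\begin{aligned}
&\pa_t\rho+\nabla_x\cdot(\rho u)=0,\\
&\pa_tu+u\cdot\nabla_xu+\nabla_xh(\rho)=\int_\Omega\psi(x-y)(u(y)-u(x))\rho(y)\,dy+\phi .
\end{aligned}
\end{equation}
Here $\psi$ is the communication weight and $h$ is the enthalpy, with $h\equiv0$ for the pressureless system. The control $\phi$ is supported in a fixed open set $\omega$, which may be arbitrarily small.

Any control strategy for \eqref{main} has to deal with singularities. Without control, the pressureless system has critical thresholds separating global regularity from finite-time blow-up \cite{TT,CCTT,CT}. Albi, Choi and H\"ack \cite{ACH} showed how these thresholds move, in one and two dimensions, under the feedback $\phi=(\bar u-u)/\gamma$, which relaxes every agent to a desired velocity $\bar u$. A localized force seems much weaker. A singularity may be about to form far from $\omega$, and in a short time the control can only be felt there through a smoothing term of lower order.

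We show that, for real analytic weights, this term is enough for small-time global exact controllability.
\begin{itemize}
\item On $\T^n$, with $h\equiv0$ or $h'>0$, all smooth states with positive densities of equal mass can be joined, in any time and from any $\omega\neq\emptyset$, if and only if $\psi$ is not of the form $\psi_1(k\cdot x)$ (Theorem \ref{thmP}).
\item On $\R^n$, with $h\equiv0$ and $\psi$ radially nonincreasing as in \cite{ACH}, the condition becomes that $n\ge2$ and $\psi$ is not constant. The two densities are smooth, compactly supported, related by an orientation preserving diffeomorphism, and have mass in $\omega$ (Theorem \ref{thmW}).
\item In short time $T$ the controls have amplitude $O(T^{-4})$. In the periodic pressureless case, with $\omega$ a small ball, this rate is optimal whenever the density has to be changed outside $\overline\omega$ (Theorem \ref{thmcost}).
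\end{itemize}
There is no smallness or threshold condition on the data. To our knowledge these are the first exact controllability results for \eqref{main} with a localized force. They include the Cucker--Smale weights $(1+|x|^2)^{-\beta}$, $\beta>0$, but not compactly supported weights. For the compressible Euler equations without alignment, the finite speed of propagation excludes such statements. For that system we refer to \cite{LR} for one-dimensional boundary control in sufficiently large time, and to \cite{Ner} for approximate controllability by finitely many Fourier modes.

The starting point is an exact identity. A divergence-free mass current $j$ circulating inside $\omega$ leaves the density unchanged, and exerts the force $\psi\star j$ on the whole flock. Such forces approximate certain shears and translations, with which every agent can be carried through $\omega$. This last idea is Coron's return method \cite{Cor,G00}. The closest precedents are the works of Glass \cite{G03} and Glass and Han-Kwan \cite{GH} on the Vlasov--Poisson system, where a source of particles in the control set creates a field that acts outside it. Here no mass may be added or removed. Carrying the patches of a partition of unity successively through the control set is a familiar device in the return method, see for instance \cite{NR}, and analytic kernels were used for unique continuation in linear nonlocal control problems in \cite{FLZ}.

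The remaining sections are arranged as follows. In Section \ref{sec2} we fix the setting and describe the forces generated by localized currents. Section \ref{sec3} contains the obstruction for one-dimensional weights and the construction of the controls for all other analytic weights. Section \ref{sec4} deals with the cost of fast controls.

\section{Localized control of macroscopic alignment systems}\label{sec2}
Throughout, $\psi\ge0$ is even and real analytic, and we work in one of two settings.
\begin{itemize}
\item[(P)] $\Omega=\T^n=\R^n/(2\pi\Z)^n$, and either $h\equiv0$, or $h\in C^\infty(0,\infty)$ with $h'>0$. A \emph{state} is a smooth pair $(\rho,u)$ with $\rho>0$.
\item[(W)] $\Omega=\R^n$, $h\equiv0$, and $\psi(x)\le\psi(y)$ whenever $|x|\ge|y|$. A \emph{state} is a smooth pair $(\rho,u)$ with $\rho\ge0$ compactly supported.
\end{itemize}
A \emph{classical solution} is a solution of class $C^\infty$ on $\Omega\times[0,T]$, with $\rho>0$ in (P), and with $\rho\ge0$ compactly supported in (W). In (W) the velocity equation is imposed on $\supp\rho$, as in the conservative form of \eqref{main}, and velocities that agree on $\supp\rho$ are identified. We may thus cut off $u$ far from the flock.

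In both settings the flow $X(\alpha,t)$ of $u$ consists of orientation preserving diffeomorphisms, and $\rho(t)=X(t)_\#\rho_0$, that is, $\rho(X,t)\det\nabla X=\rho_0$. Maps of the torus are lifted so that $X-\id$ is periodic. We write $M=\int\rho_0\,dx$, and $\e_1,\dots,\e_n$ for the standard basis.

We say that $(\rho_0,u_0)$ can be \emph{steered} to $(\rho_1,u_1)$ from $\omega$ in time $T$ if, for some $\phi\in C_c^\infty(\omega\times(0,T);\R^n)$, system \eqref{main} has a classical solution with these values at $t=0$ and $t=T$.

We call $\psi$ \emph{one-dimensional} if $\psi(x)=\psi_1(k\cdot x)$ for some $k\ne0$. In (W) this means that $n=1$ or that $\psi$ is constant. In (P) it means that
\[
S:=\{k\in\Z^n\setminus\{0\}:\widehat\psi(k)\ne0\}
\]
contains no two linearly independent vectors, and one can then take $k\in\Z^n$ and $\psi_1$ of period $2\pi$.

\subsection{Forces generated by localized currents}

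\begin{lemma}\label{current}
Let $j,\phi_0\in C_c^\infty(\omega\times(0,T);\R^n)$ with $\nabla_x\cdot j=0$. Let $(\rho,U)$ be a classical solution of \eqref{main} with the force $\psi\star j+\phi_0$, and suppose that $\rho>0$ on $\supp j$. Set $w=j/\rho$, extended by zero. Then $(\rho,U+w)$ solves \eqref{main} with the control
\begin{equation}\label{phi}
\phi=\phi_0+\pa_tw+U\cdot\nabla_xw+w\cdot\nabla_xU+w\cdot\nabla_xw+(\psi\star\rho)w,
\end{equation}
which belongs to $C_c^\infty(\omega\times(0,T);\R^n)$. The initial and final states are unchanged.
\end{lemma}
\begin{proof}
For $u=U+w$ we have $\rho u=\rho U+j$, so the continuity equation holds. The pressure term is unchanged, and the alignment term becomes
\[
\psi\star(\rho u)-(\psi\star\rho)u=\psi\star(\rho U)-(\psi\star\rho)U+\psi\star j-(\psi\star\rho)w .
\]
Substitution in the velocity equation gives \eqref{phi}.
\end{proof}

We call \emph{basic fields} the shears
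\[
W(x)=e\cos(k\cdot x+\theta),\qquad k\in S,\quad e\in\R^n,\quad e\cdot k=0,\quad\theta\in\R,
\]
in (P), and the constant fields in (W). They satisfy
\begin{equation}\label{basic}
W(x+\lambda W(x))=W(x)\quad\mbox{for all }\lambda\in\R.
\end{equation}
In particular, $\id+\lambda W$ is a diffeomorphism with inverse $\id-\lambda W$.

\begin{lemma}\label{runge}
Suppose that $\psi$ is not one-dimensional, and let $\omega'\neq\emptyset$ be open. Every basic field is a limit in $C^\infty_{loc}(\Omega)$ of fields $\psi\star j$ with $j\in C_c^\infty(\omega';\R^n)$ and $\nabla_x\cdot j=0$.
\end{lemma}
\begin{proof}
Put $\psi_0=\psi$ in (P) and $\psi_0=\psi-\inf\psi$ in (W). Let $\mathcal R$ be the closure of $\{\psi_0\star a:a\in C_c^\infty(\omega')\}$ in $C^\infty_{loc}(\Omega)$. The current $j=\pa_la\,\e_i-\pa_ia\,\e_l$ is divergence-free and has zero integral, so $\psi\star j=\psi_0\star j$. Hence every field
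\begin{equation}\label{curl}
\pa_lG\,\e_i-\pa_iG\,\e_l,\qquad G\in\mathcal R,
\end{equation}
is a limit of the required kind. To describe $\mathcal R$ we use the Hahn--Banach theorem. If a compactly supported distribution $\Lambda$ annihilates $\mathcal R$, the analytic function $\psi_0\star\Lambda$ vanishes on $\omega'$, and hence everywhere.

In (P) this gives $\widehat\Lambda(k)=0$ for $k\in S$, so $\sin(k\cdot x+\theta)\in\mathcal R$. Since the vectors $k_l\e_i-k_i\e_l$ span $k^\perp$, the claim follows from \eqref{curl}.

In (W) we show that $\Lambda=0$. Otherwise the analytic function $\widehat\Lambda$ is nontrivial on some line through the origin, and has no zero $\xi$ on that line with $0<|\xi|<\delta$, for some $\delta>0$. The support of $\widehat\psi_0$ is rotation invariant and contained in $\{\widehat\Lambda=0\}$. It therefore meets $B(0,\delta)$ at most at the origin. Take a Schwartz function $\zeta\ge0$, $\zeta\not\equiv0$, with $\supp\widehat\zeta\subset B(0,\delta)$. Then $\psi_0\star\zeta$ is a polynomial that tends to zero at infinity, so it vanishes. This is impossible, because $\psi_0\ge0$ and $\psi_0\not\equiv0$. Thus $\mathcal R=C^\infty(\R^n)$, and $G=x_l$ with $l\ne i$ gives the field $\e_i$ in \eqref{curl}.
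\end{proof}

\section{Exact controllability for the system \eqref{main}}\label{sec3}
When $h'>0$ we use the sound speed $c=\sqrt{\rho h'(\rho)}$ and the variable $\sigma=\int_1^\rho\sqrt{h'(r)/r}\,dr$, for which
\begin{equation}\label{sym}
\pa_t\sigma+u\cdot\nabla_x\sigma+c\,\nabla_x\cdot u=0,\qquad\nabla_xh(\rho)=c\,\nabla_x\sigma .
\end{equation}
We rely on the local theory of symmetric hyperbolic systems \cite{Kato,Maj}, with coefficients smooth in space and continuous in time. Smooth periodic data have a unique solution that is smooth in space, forward and backward in time. It persists as long as it is bounded in $C^1$ and $\rho$ stays in a compact subset of $(0,\infty)$.

\subsection{One dimensional weights}
For these weights, the conserved quantity behind the sharp thresholds of \cite{CCTT,ACH} limits the effect of any localized control.

\begin{proposition}\label{obstruction}
Let $\psi$ be one-dimensional and let $\omega$ be a sufficiently small ball. There exist a density $\rho_0$ with positive mass in $\omega$, a vector $\bar u\in\R^n$ and $T_0>0$ such that $(\rho_0,0)$ cannot be steered to $(\rho_0,\bar u)$ in any time $T\le T_0$. If $h\equiv0$, there is also a state $(\rho_0,u_0)$ from which no control supported in $\omega$ produces a classical solution on $[0,T_0]$.
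\end{proposition}
\begin{proof}
Write $\psi(x)=\psi_1(k\cdot x)$, let $\Psi'=\psi_1$, and set $Z(\alpha,t)=k\cdot(X(\alpha,t)-\alpha)$.

In (P), translate so that $\omega\subset\{|k\cdot x-\pi|<1\}$. Take $\rho_0=1$, $\Sigma=\{k\cdot\alpha\in2\pi\Z\}$ and $D(t)=\max_\Sigma|Z(\cdot,t)|$. In (W), let $\supp\rho_0$ be a ball containing $\omega$ whose boundary $\Sigma$ has distance greater than $\sqrt n$ from $\omega$. Each of the choices $k=\e_1,\dots,\e_n$ is then possible, and in defining $D$ we also maximize over them.

The function $k\cdot X(\cdot,t)$ has no critical points. Its extrema over the ball, or over a slab between consecutive sheets of $\Sigma$ (which is compact modulo periods), are therefore attained on $\Sigma$. Consequently, as long as $D\le1$,
\begin{equation}\label{confine}
|Z|\le C\ \mbox{ on }\supp\rho_0,\qquad X(\Sigma,t)\cap\overline\omega=\emptyset,
\end{equation}
with $C$ independent of the solution.

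Suppose first that $h\equiv0$ and $|u_0|\le1$. Along a trajectory that has avoided $\overline\omega$, the velocity equation integrates to
\begin{equation}\label{first}
\begin{aligned}
\dot Z(\alpha)=k\cdot u_0(\alpha)-\int\Big[&\Psi\big(k\cdot(\alpha-\beta)+Z(\alpha)-Z(\beta)\big)\\
&-\Psi\big(k\cdot(\alpha-\beta)\big)\Big]\rho_0(\beta)\,d\beta .
\end{aligned}
\end{equation}
By \eqref{confine}, $|\dot Z|\le L$ on $\Sigma$ while $D\le1$, with $L>0$ independent of $\phi$ and $u_0$. By continuity this holds up to $T_0=1/(2L)$. Hence a constant velocity with $k\cdot\bar u>L$ cannot be reached by then.

Next fix $\alpha\in\Sigma$ and take $u_0(x)=-\lambda^{-1}|k|^{-2}k\sin(\lambda^2k\cdot(x-\alpha))$, with $\lambda$ a large integer. Differentiating \eqref{first} at $\alpha$ gives $\nabla(k\cdot X)=Jk$, where
\[
\dot J+(\psi\star\rho)(X,t)\,J=d_0:=(\psi\star\rho_0)(\alpha)-\lambda,\qquad J(0)=1 .
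\]
If $d_0<-1/T_0$, then $J$ vanishes before $T_0$. This cannot happen for a classical solution.

Suppose now that $h'>0$ and $u_0=0$. The fields $a=\psi\star\rho$ and $p=\psi\star(\rho u)$ depend only on $t$ and $\xi=k\cdot x$, and $k\cdot p=\pa_tI$ with
\[
I(\xi,t)=\int\big[\Psi(\xi-k\cdot\beta)-\Psi(\xi-k\cdot\beta-Z(\beta,t))\big]\,d\beta .
\]
While $D\le1$, the functions $a,I$ and all their $\xi$-derivatives are bounded independently of $\phi$. Regard $a,p$ as given, and look for a solution $(\tilde\rho,\tilde u)(\xi,t)$ of the Euler equations with force $p-a\tilde u$ and data $(1,0)$. With $v=k\cdot\tilde u-I$, it must satisfy
\begin{align*}
&\pa_t\tilde\sigma+(v+I)\pa_\xi\tilde\sigma+\tilde c\,\pa_\xi v=-\tilde c\,\pa_\xi I,\\
&\pa_tv+(v+I)\pa_\xi v+|k|^2\tilde c\,\pa_\xi\tilde\sigma=-(v+I)(a+\pa_\xi I).
\end{align*}
The other components of $\tilde u$ solve linear transport equations. The symmetrizer is constant, so $\pa_tI$ does not enter the energy estimates. Hence there are $T_0,L$, independent of $\phi$ and with $LT_0\le1/2$, such that this solution exists and satisfies $|k\cdot\tilde u|+|k|\tilde c\le L$ for $t\le T_0$, while $D\le1$.

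Since $\phi=0$ on $\{|\xi|\le2\}$, finite speed of propagation gives $(\rho,u)=(\tilde\rho,\tilde u)$ on $\{|\xi|\le2-Lt\}$. The trajectories from $\Sigma$ stay in this region and have $|\dot Z|\le L$. Thus $D\le1/2$ up to $T_0$, and we conclude as before.
\end{proof}

\subsection{Multi-dimensional weights: the reference motion}
From now on $\psi$ is not one-dimensional, and $\omega\neq\emptyset$ is open. We fix two densities $\rho_0,\rho_1$. In (P) we assume that they have equal mass. In (W) we assume that
\begin{equation}\label{compat}
\begin{gathered}
\rho_1=\Phi_\#\rho_0\ \mbox{ for an orientation preserving diffeomorphism $\Phi$ of }\R^n,\\
\int_\omega\rho_0\,dx>0,\qquad\int_\omega\rho_1\,dx>0 .
\end{gathered}
\end{equation}
We first transport $\rho_0$ to $\rho_1$ ignoring pressure and alignment. For this we recall the fragmentation lemma \cite{Ban}, with its short proof. All isotopies are smooth and start at the identity.

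\begin{lemma}\label{frag}
Let $\Phi$ be the endpoint of a compactly supported isotopy of $\Omega$, and let $\mathcal U$ be an open cover of $\Omega$. Then $\Phi$ is a finite composition of endpoints of isotopies, each compactly supported in a member of $\mathcal U$.
\end{lemma}
\begin{proof}
Choose finitely many $\chi_i\in C_c^\infty(U_i)$, $U_i\in\mathcal U$, whose sum is one on the support of the isotopy. By subdividing the time interval, we may assume that $\Phi=\id+\xi$ with $\xi$ as small as we wish in $C^1$. Put $\Phi_i=\id+(\chi_1+\dots+\chi_i)\xi$. The isotopy $(\Phi_{i-1}+s\chi_i\xi)\circ\Phi_{i-1}^{-1}$ ends at $\Phi_i\circ\Phi_{i-1}^{-1}$ and is supported in $\Phi_{i-1}(\supp\chi_i)\subset U_i$.
\end{proof}

\begin{proposition}\label{ref}
There is an isotopy $X^*(\cdot,s)$, $0\le s\le1$, of $\Omega$ with the following properties, where $\rho^*(s)=X^*(s)_\#\rho_0$.
\begin{itemize}
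\item[(i)] $X^*$ is independent of $s$ near $s=0$ and near $s=1$, and $\rho^*(1)=\rho_1$.
\item[(ii)] For every $\alpha\in\supp\rho_0$ there is $s\in(0,1)$ with $X^*(\alpha,s)\in\omega$.
\item[(iii)] $\ddot X^*=f^*(X^*,s)$, where
\[
f^*(x,s)=g_0(x,s)+\sum_\nu\beta_\nu(s)W_\nu(x).
\]
The sum is finite, $g_0\in C_c^\infty(\omega\times(0,1);\R^n)$, $\beta_\nu\in C_c^\infty(0,1)$, and the $W_\nu$ are basic fields.
\item[(iv)] There are balls $\omega_\nu\Subset\omega$ such that $\rho^*>0$ on $\overline{\omega_\nu}\times\supp\beta_\nu$.
\end{itemize}
\end{proposition}
\begin{proof}
We compose finitely many moves, performed on consecutive time intervals and stationary near their ends. A move of the first kind is $\id+\vartheta(s)W$, where $W$ is basic and $\vartheta$ goes from $0$ to $1$. By \eqref{basic}, its acceleration field is $\ddot\vartheta W$. A move of the second kind is an isotopy compactly supported in $\omega$, whose acceleration field is also compactly supported in $\omega$. Any such composition satisfies (iii).

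{\it Setting} (P). Let $k,l\in S$ be linearly independent. By a choice of phase, a move of the first kind can displace a given point by any vector of $k^\perp$, or by any vector of $l^\perp$. Since $k^\perp+l^\perp=\R^n$, two moves bring that point into $\omega$. By compactness there are maps $\Gamma_1,\dots,\Gamma_Q$, each the result of two such moves, for which the sets $\Gamma_i^{-1}(\omega)$ cover $\T^n$. We begin by performing $\Gamma_1,\Gamma_1^{-1},\dots,\Gamma_Q,\Gamma_Q^{-1}$, which ensures (ii).

By Moser's theorem \cite{Mos}, smooth positive densities of equal mass on $\T^n$ are related by $\rho_1=\Phi_\#\rho_0$, with $\Phi$ the endpoint of an isotopy. By Lemma \ref{frag}, $\Phi$ is a composition of maps $\Gamma_i^{-1}\circ\varphi\circ\Gamma_i$, where each $\varphi$ results from a move of the second kind. Performing these gives (i). Property (iv) is automatic.

{\it Setting} (W). The map $\Phi$ in \eqref{compat} is isotopic to the identity, by means of $(\Phi(sx)-\Phi(0))/s$ and the connectedness of $GL^+(n)$. After cutting off the generating vector field, we may assume that the isotopy is compactly supported, without changing $\Phi$ on $\supp\rho_0$. Lemma \ref{frag} gives $\Phi=\varphi_Q\circ\dots\circ\varphi_1$, with the isotopy of $\varphi_i$ supported in a translate $\omega-y_i$.

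Going through the factors in order, we discard those for which the current density vanishes on $\omega-y_i$, since they do not alter that density. We then insert identity factors at the beginning, associated with finitely many translates of $\omega$ that meet $\supp\rho_0$ and cover it. Relabel the factors and put $y_0=y_{Q+1}=0$.

For $i=1,\dots,Q$, translate by $y_i-y_{i-1}$ and perform the translated isotopy of $\varphi_i$ inside $\omega$. Finally translate by $y_{Q+1}-y_Q$. This gives (i) and (ii). At the beginning and at the end of every translation, the density is positive on some closed ball in $\omega$. Choose $\ddot\vartheta$ supported in two short intervals, on which $\vartheta$ is so close to $0$ and to $1$, respectively, that this positivity persists. Counting the two parts of $\ddot\vartheta$ as separate terms $\beta_\nu$ gives (iv).
\end{proof}

\subsection{Multi-dimensional weights: exact correction}
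Let $0<\tau\le1$. With the time $s=t/\tau$, the velocity multiplied by $\tau$ and the force multiplied by $\tau^2$, system \eqref{main} on $[0,\tau]$ becomes
\begin{equation}\label{scaled}
\begin{aligned}
&\pa_s\rho+\nabla_x\cdot(\rho u)=0,\qquad 0\le s\le1,\\
&\pa_su+u\cdot\nabla_xu+\tau^2\nabla_xh(\rho)=\tau\,\psi\star(\rho u)-\tau(\psi\star\rho)u+f .
\end{aligned}
\end{equation}
The reference motion solves it for $\tau=0$ and $f=f^*$. We now show that the errors made by taking $\tau>0$, and by approximating $f^*$, can be removed exactly from within $\omega$.

In (P) let $K=B=\T^n$. In (W) let $K$ be a closed ball with $\supp\rho_0$ in its interior, and let $B$ be a closed ball containing the unit neighbourhood of $X^*(K\times[0,1])$. For $X\in C^2([0,1];C^\infty(K))$ we measure distances by
\[
\|X-X^*\|_m=\max_{0\le i\le2}\ \sup_{0\le s\le1}\|\pa_s^i(X-X^*)\|_{C^m(K)} .
\]
Fix $\eta\in(0,1)$ so small that every map within $\eta$ of some $X^*(\cdot,s)$ in $C^1(K)$ is a diffeomorphism onto its image, with uniformly bounded inverse derivative. If $\|X-X^*\|_2\le\eta$, then $\rho=X_\#\rho_0$ and $u=\dot X\circ X^{-1}$ solve the continuity equation and are uniformly bounded in $C^1$.

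We first replace the nonlocal terms by given coefficients $a,b\in C([0,1];C^\infty(B))$, scalar and vector valued respectively:
\begin{equation}\label{frozen}
\ddot X=\big(f^*+b-\tau^2\nabla_xh(\rho)\big)(X,s)-a(X,s)\dot X,\qquad\rho=X_\#\rho_0 .
\end{equation}
This equation is local in $(\alpha,s)$.

\begin{lemma}\label{local}
For each $m\ge2$ there are $\delta_m,C_m>0$ with the following property. Let $s_0\in[0,1]$, let $(X^0,V^0)$ be smooth, and suppose that
\[
\delta:=\tau+\sup_s\|(a,b)\|_{C^{m+n+2}}+\|(X^0,V^0)-(X^*,\dot X^*)(s_0)\|_{C^{m+n+2}}\le\delta_m .
\]
\begin{itemize}
\item[(i)] Equation \eqref{frozen} has a unique solution $X\in C^2([0,1];C^\infty(K))$ with $(X,\dot X)(s_0)=(X^0,V^0)$, and
\[
\|X-X^*\|_m\le C_m\delta\le\eta .
\]
For fixed $\tau$, it depends continuously on the data and on $(a,b)$ in the smooth topologies. If $(a,b)$ is of class $C^l$ in $s$, then $X$ is of class $C^{l+2}$ in $s$.
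\item[(ii)] Suppose that two such solutions, with the same $\tau,a,b$, have the same position and velocity on a ball $B(\alpha,r)\subset K$ at some time. Then they agree on $B(\alpha,r-c_0\tau)\times[0,1]$, where $c_0$ depends only on $X^*,\rho_0,h$ and $\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
If $h\equiv0$, then \eqref{frozen} is an ordinary differential equation for each label, and both assertions are immediate, with $c_0=0$. Let $h'>0$, so that we are in (P). By \eqref{sym}, the Eulerian form of \eqref{frozen} is
\begin{equation}\label{symtau}
\begin{aligned}
&\pa_s\sigma+u\cdot\nabla_x\sigma+c\,\nabla_x\cdot u=0,\\
&\pa_su+u\cdot\nabla_xu+\tau^2c\,\nabla_x\sigma=f^*+b-au .
\end{aligned}
\end{equation}

(i) Take the local solution and recover $X$ by integrating $u$. Consider the maximal interval around $s_0$ on which $(X,\dot X)$ stays within $\eta$ of $(X^*,\dot X^*)$ in $C^m$. There $(\sigma,u)$ is bounded in $C^1$, and $\rho$ stays in a fixed compact subset of $(0,\infty)$. Set
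\[
\mathcal E_\ell=\|u\|_{H^\ell}^2+\tau^2\|\sigma\|_{H^\ell}^2 .
\]
Apply $\pa^\gamma$, $|\gamma|\le\ell$, to \eqref{symtau} and test with $(\tau^2\pa^\gamma\sigma,\pa^\gamma u)$. The two acoustic terms combine into $-\tau^2\int\pa^\gamma\sigma\,\nabla_x c\cdot\pa^\gamma u\,dx$. By the calculus inequalities of \cite[Chapter 2]{Maj}, the commutators are bounded in $L^2$ by $C(1+\|u\|_{H^\ell}+\|\sigma\|_{H^\ell})$ in the first equation, and by $C(1+\|u\|_{H^\ell}+\tau^2\|\sigma\|_{H^\ell})$ in the second. Therefore
\begin{equation}\label{energy}
|\dot{\mathcal E}_\ell|\le C(1+\mathcal E_\ell),
\end{equation}
where $C$ depends on $\ell$ and on $\sup_s\|(a,b)\|_{C^\ell}$, but not on $\tau\le1$.

For $\ell=m+n+1$ the initial energy is bounded. Hence so is $\mathcal E_\ell$, and
\[
\|\tau^2\nabla_xh(\rho)\|_{C^m}\le C\tau^2(1+\|\sigma\|_{H^\ell})\le C\tau .
\]
Thus $\ddot X-f^*(X,s)=O(\delta)$ in $C^m(K)$, and Gr\"onwall's lemma bounds $X-X^*$ and its first two time derivatives by $C_m\delta$ in $C^m(K)$. If $C_m\delta_m<\eta$, the continuation criterion shows that the interval is all of $[0,1]$.

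Continuous dependence follows by interpolating the $L^2$ estimate for differences with the bounds \eqref{energy} for all $\ell$. The regularity in $s$ is read from the equations.

(ii) Let $X_1,X_2$ be the solutions, agreeing on $B(\alpha,r)$ at time $s_0$. For $E=|u_1-u_2|^2+\tau^2|\sigma_1-\sigma_2|^2$, system \eqref{symtau} gives
\[
\big|\pa_sE+\nabla_x\cdot(Eu_1+F)\big|\le C_\tau E,\qquad F=2\tau^2c_1(\sigma_1-\sigma_2)(u_1-u_2),
\]
and $|F|\le\tau c_1E$. Choose $c_0\ge\sup c_1\cdot\sup|(\nabla X_1)^{-1}|$. As $|s-s_0|$ increases, the boundary of
\[
X_1\big(B(\alpha,r-c_0\tau|s-s_0|),s\big)
\]
moves inward, relative to the fluid, with normal speed at least $\tau c_1$. Integration over this set and Gr\"onwall's lemma give $E=0$ in it. The trajectories of $u_1$ that stay in this set are then trajectories of $u_2$, which proves the claim.
\end{proof}

\begin{proposition}\label{correct}
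Let $u_0,u_1$ be smooth and let $0<\eta'\le\eta$. There are an integer $m$ and constants $\varepsilon,C>0$ such that the following holds. If $0<\tau\le\varepsilon$, and $g$ is smooth with $\sup_s\|g-f^*\|_{C^m(B)}\le\varepsilon$, then there is $q\in C_c^\infty(\omega\times(0,1);\R^n)$, with $|q|\le C$, for which \eqref{scaled} with $f=g+q$ has a classical solution from $(\rho_0,\tau u_0)$ to $(\rho_1,\tau u_1)$. It is given by a smooth $X$ with $\|X-X^*\|_2\le\eta'$.
\end{proposition}
\begin{proof}
{\it Step 1: patches.} By Proposition \ref{ref}(ii) and compactness, we can cover $\supp\rho_0$ by small balls $B(\alpha_i,r_i)$, $1\le i\le N$, and find intervals $I_i=[s_i,s_i']\subset(0,1)$ of positive length, such that
\begin{equation}\label{patch}
K_i:=\overline{B(\alpha_i,4r_i)}\subset\operatorname{int}K,\qquad X^*(K_i\times I_i)\subset\omega .
\end{equation}
After shrinking the intervals and relabelling, we have $s_i'<s_{i+1}$. Choose $\chi_i\in C_c^\infty(B(\alpha_i,3r_i))$ equal to one on $B(\alpha_i,2r_i)$. Choose smooth functions $\theta_i(s)$ equal to $0$ for $s\le s_i$ and to $1$ for $s\ge s_i'$. Put $m=2+(N+1)(n+2)$, and require $Nc_0\varepsilon<\min_ir_i$.

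{\it Step 2: exact control of the local equation.} Suppose that $\sup_s\|(a,b)\|_{C^m}\le C'\varepsilon$ for a fixed $C'$. Let $\Phi^*=X^*(\cdot,1)$. Denote by $X_0$ the solution of \eqref{frozen} with data $(\id,\tau u_0)$ at $s=0$, and by $Y$ the solution with data $(\Phi^*,\tau u_1\circ\Phi^*)$ at $s=1$. For $i=1,\dots,N$, let $X_i$ be the solution on $[0,1]$ with
\[
(X_i,\dot X_i)(s_i)=(1-\chi_i)\,(X_{i-1},\dot X_{i-1})(s_i)+\chi_i\,(Y,\dot Y)(s_i).
\]
Each application of Lemma \ref{local}(i) loses $n+2$ derivatives. By the choice of $m$, all these solutions exist for small $\varepsilon$ and are within $C\varepsilon$ of $X^*$ in $\|\cdot\|_2$.

We claim that
\begin{equation}\label{agree}
X_i=Y\quad\mbox{on }\ \bigcup_{l\le i}B(\alpha_l,2r_l-ic_0\tau)\times[0,1].
\end{equation}
Indeed, at time $s_i$ the data of $X_i$ and $Y$ agree on $B(\alpha_i,2r_i)$. They also agree wherever those of $X_{i-1}$ and $Y$ do. So \eqref{agree} follows by induction from Lemma \ref{local}(ii). In particular, $X_N=Y$ on a neighbourhood of $\supp\rho_0$.

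Likewise, the data of $X_i$ and $X_{i-1}$ at time $s_i$ agree outside $\supp\chi_i$, and so $X_i=X_{i-1}$ outside $K_i$ at all times. Define
\begin{equation}\label{glue}
X=X_0+\sum_{i=1}^N\theta_i(s)(X_i-X_{i-1}).
\end{equation}
Then $\|X-X^*\|_2\le C\varepsilon\le\eta'$ for small $\varepsilon$. Moreover $X=X_0$ near $s=0$ and $X=X_N$ near $s=1$, so the end states are the prescribed ones.

Near any point outside $\bigcup_iK_i\times I_i$, the map $X$ coincides with one of the $X_i$. Hence the residual $q$ defined by
\[
q(X,s)=\ddot X-\big(f^*+b-\tau^2\nabla_xh(\rho)\big)(X,s)+a(X,s)\dot X
\]
is supported in the image of $\bigcup_iK_i\times I_i$. By \eqref{patch}, this is a compact subset of $\omega\times(0,1)$ for small $\varepsilon$. The bound on $\|X-X^*\|_2$ gives $|q|\le C$.

{\it Step 3: the nonlocal terms.} For $\|X-X^*\|_2\le\eta$ set
\[
\mathcal N(X)(x,s)=\int\psi(x-X(\alpha,s))\,\big(1,\dot X(\alpha,s)\big)\rho_0(\alpha)\,d\alpha
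=\big(\psi\star\rho,\psi\star(\rho u)\big).
\]
All derivatives in $x$ fall on $\psi$. Thus there are constants $L_l$, independent of $X$, $\tau$ and $\varepsilon$, such that $s\mapsto\mathcal N(X)(s)\in C^l(B)$ is bounded by $L_l$ and is $L_l$-Lipschitz, for every $l$. Let $\mathcal B$ be the set of all pairs $(A,p)$ obeying these bounds. It is convex, and by the Arzel\`a--Ascoli theorem it is compact in the Fr\'echet space $C([0,1];C^\infty(B))$.

Given $(A,p)\in\mathcal B$, apply Step 2 with
\[
a=\tau A,\qquad b=g-f^*+\tau p,\qquad C'=1+2L_m .
\]
By Lemma \ref{local}(i), the map $(A,p)\mapsto\mathcal N(X)$ is continuous from $\mathcal B$ into itself. It has a fixed point by the Schauder--Tychonoff theorem, and the corresponding $X$ solves \eqref{scaled} with $f=g+q$.

Finally, if the fixed point is of class $C^l$ in $s$, then $X$ is of class $C^{l+2}$ by \eqref{glue}, and the fixed point is of class $C^{l+1}$. Therefore $X$ and $q$ are smooth.
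\end{proof}

We can now state the main results.

\begin{theorem}\label{thmP}
Consider \eqref{main} on $\T^n$, with $\psi\ge0$ even and real analytic, and with $h\equiv0$ or $h$ smooth with $h'>0$. The following are equivalent.
\begin{itemize}
\item[(a)] The weight is not of the form $\psi_1(k\cdot x)$.
\item[(b)] For every nonempty open $\omega$, every $T>0$, and all smooth $(\rho_0,u_0)$, $(\rho_1,u_1)$ with positive densities of equal mass, the first state can be steered to the second from $\omega$ in time $T$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thmW}
Consider the pressureless system on $\R^n$ in the setting {\rm(W)}, with $\psi\ge0$ real analytic and radially nonincreasing. The following are equivalent.
\begin{itemize}
\item[(a)] $n\ge2$ and $\psi$ is not constant.
\item[(b)] For every open $\omega$, every $T>0$, and all states $(\rho_0,u_0)$, $(\rho_1,u_1)$ satisfying \eqref{compat}, the first state can be steered to the second from $\omega$ in time $T$.
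\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thmP} and \ref{thmW}]
Proposition \ref{obstruction} shows that (b) implies (a). Assume (a), and take $X^*$ from Proposition \ref{ref}. Choose $\eta'$ so small that, whenever $\|X-X^*\|_2\le\eta'$, the density $X_\#\rho_0$ has a fixed positive lower bound on all the sets $\overline{\omega_\nu}\times\supp\beta_\nu$. Let $m,\varepsilon$ be given by Proposition \ref{correct}. By Lemma \ref{runge} there are divergence-free fields $j_\nu\in C_c^\infty(\omega_\nu;\R^n)$ such that
\[
j=\sum_\nu\beta_\nu(s)j_\nu(x),\qquad g=g_0+\psi\star j
\]
satisfy $\sup_s\|g-f^*\|_{C^m(B)}\le\varepsilon$. Note that $j$ does not depend on $\tau$.

For $0<\tau\le\varepsilon$, apply Proposition \ref{correct} and undo the scaling. We obtain a classical solution $(\rho,U)$ of \eqref{main} on $[0,\tau]$, from $(\rho_0,u_0)$ to $(\rho_1,u_1)$, with the force $\psi\star j^\tau+\phi_0^\tau$, where
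\begin{equation}\label{unscale}
j^\tau(x,t)=\tau^{-2}j(x,t/\tau),\qquad\phi^\tau_0(x,t)=\tau^{-2}(g_0+q)(x,t/\tau).
\end{equation}
Since $\rho>0$ on $\supp j^\tau$, Lemma \ref{current} converts this force into a control supported in $\omega\times(0,\tau)$. This proves (b) for all sufficiently short times.

For an arbitrary $T$ we pass through a steady state, namely the constant density of mass $M$ at rest in (P), and $(\rho_0,0)$ in (W). We steer to it in a short time, wait, and steer from it to the target in a short time. The controls vanish near the junctions. By uniqueness the solution equals the steady state there, so the concatenation is smooth.
\end{proof}

\begin{corollary}\label{flock}
In either setting, suppose that the analytic weight $\psi$ is not one-dimensional. Let $(\rho_0,u_0)$ be any state with positive mass in $\omega$, and let $T>0$ and $\bar u\in\R^n$. There is $\phi\in C_c^\infty(\omega\times(0,T);\R^n)$ for which \eqref{main} has a global classical solution with $u\equiv\bar u$ on $\supp\rho(t)$ for all $t\ge T$.
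\end{corollary}
\begin{proof}
Steer to $(\rho_1,\bar u)$, with $\rho_1$ constant in (P) and $\rho_1=\rho_0$ in (W). Then continue with the travelling solution $(\rho_1(x-(t-T)\bar u),\bar u)$.
\end{proof}

\begin{remark}
Corollary \ref{flock} applies in particular to smooth data that satisfy the multi-dimensional blow-up conditions of \cite{TT,ACH,CT}. The restrictions on the densities in the two theorems cannot be omitted. Equality of the masses, and the existence of $\Phi$ in \eqref{compat}, follow from the continuity equation. A control set at positive distance from $\supp\rho_0$, or from $\supp\rho_1$, is of no use in short time.
\end{remark}

\begin{remark}
In proving that (a) implies (b), analyticity was used only in Lemma \ref{runge}, and on $\T^n$ only the shears with two independent wave vectors are needed. Let $n\ge2$. The possibility of approximating a given shear with $k\in\{\e_1,\e_2\}$, to within $1/m$ in $C^m$ and from a given ball, is an open condition on $\psi\in C^\infty$. It holds for all analytic weights with $\widehat\psi(\e_1)\widehat\psi(\e_2)\ne0$, and these are dense. Countably many such conditions suffice. Hence assertion (b) of Theorem \ref{thmP} also holds for a residual set of smooth, even, nonnegative weights.
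\end{remark}

\section{The cost of fast controls}\label{sec4}
For two fixed states, let $\mathsf C(T)$ be the infimum of $\|\phi\|_{L^\infty}$ over all controls that steer the first to the second from $\omega$ in time $T$. Displacing the flock in time $T$ requires accelerations of order $T^{-2}$. Outside $\omega$ these come from alignment with a current whose speed is of order $T^{-2}$, and confining that current requires a centripetal force of order $T^{-4}$. The next theorem confirms this count.

\begin{theorem}\label{thmcost}
Suppose that $\psi$ is not one-dimensional, and that $\omega$ and the two states are as in assertion (b) of Theorem \ref{thmP} or \ref{thmW}.
\begin{itemize}
\item[(i)] There is $C>0$ such that $\mathsf C(T)\le CT^{-4}$ for all small $T$.
\item[(ii)] Let $\Omega=\T^n$, $h\equiv0$ and $\omega=B(x_0,r)$ with $r<\pi$. If $\rho_1\ne\rho_0$ at some point outside $\overline\omega$, there is $C>0$ such that $\mathsf C(T)\ge C^{-1}T^{-4}$ for all small $T$.
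\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\tau=T$ in \eqref{unscale}. In the scaled variables, $\rho$ and $u$ are uniformly bounded in $C^1$, and $\rho$ is uniformly positive on $\supp j$. Therefore $U,\nabla_xU=O(T^{-1})$, while $w,\nabla_xw,\phi_0^T=O(T^{-2})$ and $\pa_tw=O(T^{-3})$. The bound follows from \eqref{phi}.

(ii) Choose $\zeta\in C_c^\infty(\T^n\setminus\overline\omega)$ with $\int\zeta(\rho_1-\rho_0)\,dx\ne0$. Then choose $d>0$ so small that
\[
r+3d<\pi,\qquad\operatorname{dist}(\supp\zeta,\omega)>3d,\qquad dM\|\nabla\zeta\|_{L^\infty}<\Big|\int\zeta(\rho_1-\rho_0)\,dx\Big| .
\]
Consider any admissible control, and let $B'=B(x_0,r+2d)$. As long as all labels outside $B'$ are displaced by at most $d$, their trajectories avoid $\omega$. During that time $X(B',t)\subset\overline{B(x_0,r+3d)}$, because the maximum of $|X-x_0|$ over $\overline{B'}$ is attained on the boundary. If this lasted until $T$, we would have
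\[
\Big|\int\zeta(\rho_1-\rho_0)\,dx\Big|=\Big|\int\big(\zeta(X(\alpha,T))-\zeta(\alpha)\big)\rho_0\,d\alpha\Big|\le dM\|\nabla\zeta\|_{L^\infty},
\]
a contradiction. So there is a first time $t_*\le T$ at which a label outside $B'$ is displaced by $d$.

Put $V_0=\|u_0\|_{L^\infty}$, $V=\max_{t\le t_*}\|u(t)\|_{L^\infty}$ and $\kappa=2M\|\psi\|_{L^\infty}$. Up to time $t_*$ the alignment force is at most $\kappa V$. Hence $d\le V_0T+\kappa VT^2/2$, and for small $T$
\begin{equation}\label{speed}
V\ge d/(\kappa T^2)>V_0 .
\end{equation}

On the other hand, up to time $t_*$ every lifted trajectory stays in a set of diameter at most $2\pi$, and has acceleration at most $A=\kappa V+\|\phi\|_{L^\infty}$. Consider a trajectory that attains the speed $V$ at a time $t\le t_*$. Necessarily $t\ge\Delta:=(V-V_0)/A$, and its displacement during $[t-\Delta,t]$ is at least
\[
V\Delta-\tfrac12A\Delta^2\ge\frac{(V-V_0)^2}{2A}.
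\]
Thus $(V-V_0)^2\le4\pi(\kappa V+\|\phi\|_{L^\infty})$. Together with \eqref{speed}, this proves the lower bound.
\end{proof}

\section{Conclusions}
Among analytic weights, we have determined those for which the Euler alignment system is globally exactly controllable in arbitrarily short time from arbitrarily small sets. We did so on the torus, with or without pressure, and for compactly supported pressureless flocks with radially nonincreasing weights, under the compatibility conditions on the densities. The only obstruction is the one-dimensional structure that also produces the sharp critical thresholds. The controls are open-loop and large, and their dependence on $\omega$ is not quantified, since Lemma \ref{runge} rests on a duality argument. Natural further problems are the design of localized feedback laws, and the treatment of weights that are compactly supported or not smooth at the origin, such as the one used in the simulations of \cite{ACH}.

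\end{document}
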